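# Sharp-Order RIP Analysis of Compressive Sensing-Based MIMO Radars with Arbitrary Arrays, On and Off the Grid

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study range-angle-Doppler estimation of $K$ slowly moving targets by a collocated MIMO radar with an arbitrary array and Gaussian waveforms of flat, band-limited spectrum. The existing restricted isometry property (RIP) for arbitrary arrays needs order $K^2$ samples per pulse, a parameter grid, and two coherence conditions. We show that, for fixed accuracy and confidence, order
$$K\big[w^2+\log(eN)+\log(eK)\log_+\min\{N/K,\log(eK)\}\big]$$
samples keep every $K$-target Gram matrix close to its mean in relative operator norm, on or off the grid. Here $N$ is the number of range cells and $w$ is the Gaussian width of the normalized transmit steering vectors. The RIP then reduces to the RIP of the deterministic mean. When the delays cover $N\ge K$ consecutive sampling instants, this order is also necessary, for every array.

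**Index Terms**—Collocated MIMO radar, restricted isometry property, Gaussian width, off-grid targets.

## I. INTRODUCTION

In compressive sensing-based MIMO radar, a scene with few targets is estimated by sparse recovery [2], and the RIP of the measurement matrix gives guarantees that hold for all scenes at once. Virtual uniform linear arrays (ULAs) were analyzed in [3], and random arrays in [4]. For arbitrary arrays, Li and Petropulu [1, Theorem 1] proved the RIP of order $K$ with constant $\delta$ on an $N_\tau\times N_\theta\times N_f$ grid when
$$L\ge C\delta^{-2}K^2\log(N_\tau N_\theta N_f),\qquad \mu_\Theta\le\frac{\delta}{2K},\qquad \mu_{\mathcal D}\le\frac{\delta}{\sqrt2\,(K+\delta)}.\tag{1}$$
Here $L$ is the number of samples per pulse, and $\mu_\Theta,\mu_{\mathcal D}$ are the coherences of the normalized virtual-array and Doppler steering vectors.

Nearly linear scaling in $K$ is known in special cases. Using the chaos bound of [6], Dorsch and Rauhut [5] obtained $L\gtrsim\delta^{-2}K\log^2K\log^2(\text{grid size})$ for a virtual ULA on its natural grid, with a lower bound that matches up to logarithms. Their model has periodic waveforms and Doppler variation within a pulse, which we do not treat. Separation of channels with independent probes was studied in [7]. The bounds of [8], [9] have fewer logarithms but need random sampling instants. The off-grid guarantee of [10] concerns one fixed scene with separated targets.

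In this paper, we determine the order of $L$ for every array, at fixed accuracy, when $K\le N$ and the range cells are consecutive. The upper bound holds for all $K$ and needs no grid and no coherence condition. It does not involve the receive array, the number of pulses or the Doppler set. The transmit array enters through a single Gaussian width.

The proof uses two descent procedures. The first describes the spectrum of a sparse filter level by level, with one potential paying for all levels. This idea is due to Burstein, Iosevich and Krause [11], who used it to improve the Fourier sampling bound of [12]. We use a vector-valued form based on the $p$-norm updates of [13]. The second is a mirror descent [14] driven by the waveform itself. It makes the cost of the array add to the cost of the delays, instead of multiplying it.

Section II gives the model. Section III proves the upper and lower bounds. Section IV works out an example, and Section V concludes.

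## II. SIGNAL MODEL

We use the model of [1], with $M_t$ transmitters, $M_r$ receivers, $P$ pulses and the sampling interval as the unit of time. Write $e(x)=\exp(2\pi\sqrt{-1}\,x)$. The steering vectors $\mathbf v_t(\theta)$ and $\mathbf v_r(\theta)$ have entries $e(\langle\mathbf d_m,(\cos\theta,\sin\theta)\rangle/\lambda_c)$, where $\mathbf d_m$ are the antenna positions and $\lambda_c$ is the wavelength. The Doppler vector is $\mathbf D(f)=[e(pfT_{PRI})]_{p=0}^{P-1}$.

The vector of transmit waveforms is $L^{-1/2}g(t)$, where
$$g(t)=\sum_{k\in\mathbb Z}g_k\,\frac{\sin\pi(t-k)}{\pi(t-k)}$$
and the $g_k$ are i.i.d. $\mathcal{CN}(0,\mathbf I_{M_t})$. Integer delays give the i.i.d. samples used in [1]. Let $\mathbf X_\tau$ have rows $L^{-1/2}g(t+\tau)^T$, $0\le t<L$. A target at $(\tau,\theta,f)$ contributes the column
$$\mathbf v_r(\theta)\otimes\mathbf D(f)\otimes[\mathbf X_\tau\mathbf v_t(\theta)]$$
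to the measurement matrix $\Psi$.

The parameters range over $\mathcal T\times\Theta\times\mathcal D$. These sets may be grids or continua, and $\mathcal T$ is bounded. The set of *range cells* is $\mathcal C=\{\lfloor\tau+1/2\rfloor:\tau\in\mathcal T\}$, and $N=|\mathcal C|$.

A *configuration* $S$ is a set of at most $K$ parameter points. Put $\mathbf G_S=\Psi_S^H\Psi_S/(M_tM_rP)$ and $\bar{\mathbf G}_S=\mathbb E\mathbf G_S$. With the unit vectors $\mathbf a_i=\mathbf v_r(\theta_i)\otimes\mathbf D(f_i)\otimes\mathbf v_t(\theta_i)/\sqrt{M_tM_rP}$, we have
$$\mathbf s^H\bar{\mathbf G}_S\mathbf s=\int_{-1/2}^{1/2}\Big\|\sum_is_ie(\omega\tau_i)\mathbf a_i\Big\|^2d\omega.\tag{2}$$
The restricted isometry constant and its deterministic counterpart are
$$\delta_K=\sup_S\|\mathbf G_S-\mathbf I\|,\qquad\rho_K=\sup_S\|\bar{\mathbf G}_S-\mathbf I\|.$$

For $U\subset\mathbb C^{M_t}$ let $w(U)=\mathbb E\sup_{u\in U}|u^Tg_0|$. Put $u(\theta)=\mathbf v_t(\theta)/\sqrt{M_t}$, $w=w(\{u(\theta):\theta\in\Theta\})$, and
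$$\Lambda=w^2+\log(eN)+\log(eK)\log_+\min\{N/K,\log(eK)\},\tag{3}$$
where $\log_+=\max(\log,0)$.

## III. MAIN RESULTS

Below, $c$, $C$ and the constants in $\lesssim$ are absolute. The symbols $\varepsilon_\omega$ denote independent random signs. All suprema are over separable families, so upper bounds need only be proved for finite subfamilies. We first collect four known results.

**Lemma 1.**

(a) [15] If $\Phi$ is a $\sigma$-Lipschitz function of a standard complex Gaussian vector, then $\Pr(\Phi>\mathbb E\Phi+\sigma\sqrt t)\le e^{-t}$.

(b) (Majorizing measures [16].) A finite set $U$ has subsets $U_r$, $r\ge0$, with $|U_r|\le2^{2^r}$ and $U_r=U$ for large $r$, such that $\sum_r2^{r/2}\operatorname{dist}(u,U_r)\le Cw(U)$ for all $u\in U$.

(c) (Vector contraction [17].) Suppose $|\psi_\omega(i)-\psi_\omega(i')|\le\sigma\|\phi_\omega(i)-\phi_\omega(i')\|$ on a finite index set, with $\phi_\omega(i)\in\mathbb R^3$. Then
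$$\mathbb E\max_i\sum_\omega\varepsilon_\omega\psi_\omega(i)\le\sqrt2\,\sigma\,\mathbb E\max_i\sum_{\omega,l}\varepsilon_{\omega l}\,\phi_\omega(i)_l .$$

(d) [18] For any $n$ vectors in a complex Euclidean space, there is a linear map $\Pi$ into $\mathbb C^d$, $d=\lceil C\log(en)\rceil$, with $\|v\|\le\|\Pi v\|\le2\|v\|$ for each of them.

### A. Observations on Periodic Filters

Let $E$ be a complex Euclidean space. A *filter* is a map $H:\mathbb Z_n\to E$. Its norm is given by $\|H\|^2=\sum_\sigma\|H_\sigma\|^2$, and its transform is $\hat H(\omega)=\sum_\sigma e(\omega\sigma/n)H_\sigma$.

Fix a set $\mathcal N\subset\mathbb Z_n$ of size $m$, an integer $1\le\kappa\le m$, and $B>0$. Fix also a finite list of *atoms* $a$. These are filters of norm one with a single nonzero tap, and they carry weights $\beta_a\ge1$ with $\sum_ae^{-\beta_a^2}\le1$.

We call $H$ *admissible* if $\|H\|\le1$, it has at most $\kappa$ nonzero taps, all in $\mathcal N$, and
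$$H=\sum_ax_aa\quad\text{with}\quad x_a\ge0,\quad\sum_a\beta_ax_a\le B.\tag{4}$$
Put $Z_H(\omega)=\hat H(\omega)^T\gamma_\omega$, where the $\gamma_\omega$ are independent standard complex Gaussian vectors in $E$. Let
$$A^2=\kappa\log(en)\log(em/\kappa),$$
and let $J$ be the least integer with $2^J\ge2\sqrt\kappa$.

Consider a countable family of pairs $(F,y)$, where $F:\mathbb Z_n\to\{1,2,4,\dots,2^J\}$ and $y\in\mathbb C^n$. The *$j$-th prefix* of $(F,y)$ is its restriction to $\{F\ge2^j\}$. The family is *coded* if, for each $0\le j\le J$, the distinct $j$-th prefixes are given lengths $\ell_j\ge0$ with $\sum e^{-\ell_j}\le1$. We then put
$$\operatorname{cost}(F,y)=\sum_{j=0}^J4^j\ell_j.$$
Families of functions $F$ alone correspond to $y=0$.

**Lemma 2.** There is a coded family $\mathcal F$, whose members satisfy $\sum_\omega F(\omega)^2\le65n$ and $\operatorname{cost}(F)\lesssim A^2$, such that every admissible $H$ has $\|\hat H(\omega)\|\le F(\omega)$ for some $F\in\mathcal F$ and all $\omega$.

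*Proof:* Apply Lemma 1(d) to the vectors $\hat H(\omega)$. Put $H'=\Pi H$ and $f=\|\hat H'\|$. Then $\|\hat H\|\le f\le2^J$, $\sum f^2\le4n$, and $\|H'\|\le2$ by Parseval's identity.

Let $q=2+\log(m/\kappa)$. On $(\mathbb C^d)^{\mathcal N}$, with its real inner product, put $\|\vartheta\|_q=(\sum_\sigma\|\vartheta_\sigma\|^q)^{1/q}$ and $\Phi(\vartheta)=\frac12\|\vartheta\|_q^2$. Differentiating twice and using Hölder's inequality gives
$$\Phi(\vartheta+\Delta)\le\Phi(\vartheta)+\langle\nabla\Phi(\vartheta),\Delta\rangle+\tfrac q2\|\Delta\|_q^2.\tag{5}$$
The potential $V(\vartheta)=\Phi(\vartheta)-\langle H',\vartheta\rangle$ vanishes at $0$. Since $H'$ has at most $\kappa$ taps,
$$V\ge-\tfrac12\|H'\|_{q/(q-1)}^2\ge-2\kappa^{1-2/q}.$$

Fix a $\frac12$-net of the unit sphere of $\mathbb C^d$ with at most $5^{2d}$ points, and put $\nu=qm^{2/q}$. Starting at $\vartheta=0$, run stages $j=J,\dots,1$ with tolerance $\epsilon_j=2^j/8$, and never reset $\vartheta$.

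In stage $j$, let $R=H'-\nabla\Phi(\vartheta)$ be the current residual. While some $\omega$ has $\|\hat R(\omega)\|>\epsilon_j$, choose a net point $v$ with $\operatorname{Re}v^H\hat R(\omega)\ge\epsilon_j/2$ and update
$$\vartheta_\sigma\leftarrow\vartheta_\sigma+\frac{\epsilon_j}{2\nu}\,e(-\omega\sigma/n)\,v\qquad(\sigma\in\mathcal N).$$
By (5), each update lowers $V$ by at least $\epsilon_j^2/(8\nu)$. Thus the numbers $T_j$ of updates satisfy
$$\sum_jT_j\epsilon_j^2\le16\nu\kappa^{1-2/q}\lesssim\kappa\log(em/\kappa).\tag{6}$$

At the end of stage $j$, set $F(\omega)=2^j$ at each unassigned $\omega$ where the transform of $\nabla\Phi(\vartheta)$ has norm above $3\epsilon_j$. These frequencies have $f>2^j/4$, and those still unassigned have $f\le2^{j-1}$. After stage 1, set $F=1$ on the rest. Then $f\le F\le\max(1,4f)$, so $\sum F^2\le65n$.

The $j$-th prefix is determined by the word that lists the pairs $(\omega,v)$ of stages $J,\dots,j$, with an end symbol after each stage. For fixed $j$ these words are prefix-free, over an alphabet of size $n5^{2d}+1$. Let $\ell_j$ be the length of the shortest word giving the prefix, times the logarithm of the alphabet size. Put $\ell_0=\ell_1$. Kraft's inequality shows that this is a code. Finally, by (6),
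$$\operatorname{cost}(F)\lesssim\log(en)\sum_{j\ge1}4^j\sum_{i\ge j}(T_i+1)\lesssim\log(en)\sum_i4^i(T_i+1)\lesssim A^2.\qquad\blacksquare$$

The next lemma is the main step. It charges $B^2$ once, rather than once per level.

**Lemma 3.** For every coded family and every $\eta>0$, there is a random variable $\Xi\ge0$ with $\mathbb E\Xi\lesssim\kappa$ such that
$$\operatorname{Re}\sum_\omega\overline{y(\omega)}Z_H(\omega)\le\eta\|y\|^2+\eta^{-1}\big(B^2+\operatorname{cost}(F,y)+\Xi\big)$$
for all members $(F,y)$ and all admissible $H$ with $\|\hat H\|\le F$.

*Proof:* Put $\alpha=2\eta/B$ and $x^\circ_a=Be^{-\beta_a^2}$. Define the nonnegative divergence
$$\operatorname{Div}(x,x')=\sum_a\beta_a^{-1}\Big(x_a\log\frac{x_a}{x'_a}-x_a+x'_a\Big).$$
If $x$ is as in (4), then $x_a\le B$, and so
$$\operatorname{Div}(x,x^\circ)\le\sum_a\beta_ax_a+B\sum_ae^{-\beta_a^2}\le2B.\tag{7}$$

We attach a strictly positive vector $x^p$ to each $j$-th prefix $p$, working downward from $j=J$. Let $x'$ be the vector attached to the $(j+1)$-th prefix of $p$, or $x'=x^\circ$ if $j=J$. Let $W=\{F=2^j\}$, let $y_p$ be the restriction of $y$ to $W$, and put
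$$u^p_a=\operatorname{Re}\sum_{\omega\in W}\overline{y(\omega)}Z_a(\omega),\qquad b^p_a=u^p_a-\frac{\alpha\beta_a\|y_p\|^2}{4}.$$
Let $X_p$ be the compact convex set of all $x\ge0$ with $\sum_a\beta_ax_a\le B$ and $\|\sum_ax_a\hat a(\omega)\|\le2^j$ on $W$. Define
$$M_p=\max_{x\in X_p}\Big\{\sum_ax_ab_a^p-\alpha^{-1}\operatorname{Div}(x,x')\Big\},$$
and let $x^p$ be the unique maximizer. It is strictly positive, because $X_p$ contains a strictly positive point and $x\log x$ has slope $-\infty$ at zero. First-order optimality gives
$$\sum_ax_ab_a^p\le M_p+\alpha^{-1}\big[\operatorname{Div}(x,x')-\operatorname{Div}(x,x^p)\big]\qquad(x\in X_p).\tag{8}$$

The vector $x'$ depends only on the $\gamma_\omega$ with $F(\omega)>2^j$. Condition on these. Maximizing over all $x\ge0$ gives
$$M_p\le\sum_a\frac{x'_a}{\alpha\beta_a}\big(e^{\alpha\beta_ab_a^p}-1\big).$$
Since $\|\hat a(\omega)\|=1$, we have $u_a^p\sim\mathcal N(0,\|y_p\|^2/2)$. Hence the right side has conditional mean zero.

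By the definition of $X_p$, the function $M_p$ is $2^j\|y_p\|$-Lipschitz in $(\gamma_\omega)_{\omega\in W}$. Lemma 1(a) therefore gives
$$\Pr\big(M_p>2^j\|y_p\|\sqrt{\ell_j+t}\big)\le e^{-\ell_j-t}.$$
Sum this over the $j$-th prefixes. We obtain $\zeta_j\ge0$ with $\Pr(\zeta_j>t)\le e^{-t}$ such that, for all of them,
$$M_p\le2^j\|y_p\|\sqrt{\ell_j+\zeta_j}\le\frac\eta2\|y_p\|^2+\frac{4^j(\ell_j+\zeta_j)}{2\eta}.$$

Now take $H$ and $(F,y)$ as in the statement, and $x$ as in (4). This $x$ lies in $X_p$ for every prefix $p$ of $(F,y)$. Add (8) over these prefixes. The divergences telescope, and (7) gives
$$\operatorname{Re}\sum_\omega\overline{y(\omega)}Z_H(\omega)\le\frac{\alpha B}4\|y\|^2+\frac{2B}\alpha+\sum_pM_p.$$
The claim follows with $\Xi=\sum_j4^j\zeta_j$. $\blacksquare$

**Lemma 4.** If $\Gamma\ge A+B$, then
$$\mathbb E\sup_{H\text{ admissible}}\Big|\sum_\omega\varepsilon_\omega|Z_H(\omega)|^2\Big|\lesssim\Gamma\sqrt n\,\log(e+n/\Gamma^2)+\Gamma^2.$$

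*Proof:* Take a finite family containing $H=0$, and assign to each $H$ a function $F$ from Lemma 2. For $t\ge4$, split $|Z_H|^2$ into $\min(|Z_H|^2,t^2F^2)$ and a remainder.

*Part (i), the truncated term.* The function $(a,b)\mapsto\min(|a|^2/b,t^2b)$ is $3t^2$-Lipschitz on $\mathbb C\times(0,\infty)$. At $(FZ_H,F^2)$ it equals the truncated term. Since the family contains $0$, removing the absolute value costs a factor 2. By Lemma 1(c), this part contributes at most
$$Ct^2\Big(\mathbb E\max_H\operatorname{Re}\sum_\omega\bar\xi_\omega F(\omega)Z_H(\omega)+\mathbb E\max_{F\in\mathcal F}\sum_\omega\varepsilon_\omega F(\omega)^2\Big),$$
where the real and imaginary parts of the $\xi_\omega$ are independent signs.

Given $\xi$, the pairs $(F,F\xi)$ inherit the code of $\mathcal F$, and $\|F\xi\|^2\le130n$. Lemma 3 with $\eta=\Gamma/\sqrt n$ bounds the first expectation by $C\Gamma\sqrt n$.

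For the second, put $W_j=\{F=2^j\}$. Hoeffding's inequality and a union bound over prefixes give
$$\sum_{\omega\in W_j}\varepsilon_\omega\le\sqrt{2|W_j|(\ell_j+\zeta'_j)}\quad\text{for all }F,$$
with $\mathbb E\zeta_j'\le1$. Multiply by $4^j$, sum over $j$, and use the Cauchy–Schwarz inequality. The result is at most $CA\sqrt n$ in expectation.

*Part (ii), the remainder.* It is bounded by the sum of $|Z_H(\omega)|^2$ over $O=\{\omega:|Z_H(\omega)|>tF(\omega)\}$. On $O$, let $q(\omega)$ be a Gaussian integer nearest to $Z_H(\omega)/F(\omega)$. Off $O$, let $q=0$. With $y=Fq$,
$$\sum_O|Z_H|^2\le4\|y\|^2,\qquad\operatorname{Re}\sum_\omega\bar yZ_H\ge\tfrac12\|y\|^2.$$

The values of $q$ lie in the set $\mathcal Q$ consisting of $0$ and the Gaussian integers of modulus at least $t/2$. Put
$$\upsilon=\log\sum_{q\in\mathcal Q}e^{-|q|^2/128}\lesssim e^{-ct^2}.$$
Code all pairs $(F,Fq)$, with $F\in\mathcal F$ and $q\in\mathcal Q^n$, by the lengths
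$$\ell_j(F)+\sum_{\omega:F(\omega)\ge2^j}\big(|q(\omega)|^2/128+\upsilon\big).$$
The cost is then at most $CA^2+\|y\|^2/96+Cne^{-ct^2}$. Lemma 3 with $\eta=1/8$ gives
$$\tfrac12\|y\|^2\le\big(\tfrac18+\tfrac1{12}\big)\|y\|^2+C\big(\Gamma^2+\Xi+ne^{-ct^2}\big).$$
So this part contributes at most $C(\Gamma^2+ne^{-ct^2})$.

Taking $t^2=C\log(e+n/\Gamma^2)$ completes the proof. $\blacksquare$

### B. Observations on a Finite Sampling Window

Let $U$ be a nonempty subset of the unit ball of $\mathbb C^{M_t}$. Let $\mathcal H$ consist of the sequences
$$h=\sum_{i\le K}c_iu_i\mathbb 1_{\{k_i\}},\qquad u_i\in U,\quad k_i\in\mathcal C,\quad\|c\|_1\le\sqrt K,\quad\|h\|_2\le1.$$
This class is closed under multiplying individual taps by scalars of modulus at most one.

Put $z_h(t)=\sum_kh_k^Tg_{t+k}$, and define $z_h'$ in the same way from an independent copy $g'$. For a real, finitely supported window $\varphi$, let
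$$Q(\varphi)=\mathbb E\sup_{h,h'\in\mathcal H}\Big|\sum_t\varphi(t)z_h(t)\overline{z'_{h'}(t)}\Big|.$$
The functional $Q$ is a translation-invariant seminorm.

As in [6], we use Gaussian decoupling. For any family of processes $z$ that are linear in $g$,
$$\mathbb E\sup\Big|\sum_t\varphi\,(|z|^2-\mathbb E|z|^2)\Big|\le2\,\mathbb E\sup\Big|\sum_t\varphi\,z\,\overline{z'}\Big|.\tag{9}$$
To see this, replace $\mathbb E|z|^2$ by $|z'|^2$ using Jensen's inequality, and pass to the independent pair $(g\pm g')/\sqrt2$.

**Lemma 5.** Let $L\ge K$, $\kappa_0=\min(K,N)$, and
$$\Gamma^2=K\big(w(U)^2+\log(eN)\big)+\kappa_0\log(eL)\log\frac{e\min(L,N)}{\kappa_0}.$$
If $\Gamma^2\le L$, then $Q(\mathbb 1_{[0,L)})\lesssim\lambda\Gamma\sqrt L$, where $\lambda=\log(e+L/\Gamma^2)$.

*Proof:* We may take $U$ finite.

*Step 1, atoms.* Let $r_0\ge0$ be least with $2^{r_0}\ge\log(eN)$. Let $\pi_ru$ be a point nearest to $u$ in the set $U_r$ of Lemma 1(b). Write
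$$u=\pi_{r_0}u+\sum_{r>r_0}(\pi_ru-\pi_{r-1}u).$$
At most $4^{2^r}$ vectors occur at index $r$. Normalize each nonzero one, multiply it by each fourth root of unity, and place it at each cell of $\mathcal C$. Give these atoms the weight $\beta=3\cdot2^{r/2}$. Then
$$2\sum_ae^{-\beta_a^2}\le\sum_{r\ge r_0}8N\,4^{2^r}e^{-9\cdot2^r}\le1.$$
Every $h\in\mathcal H$ has a representation (4) with $B=C\sqrt K\,(w(U)+\sqrt{\log(eN)})$.

*Step 2, trapezoidal windows.* Let $\varphi=(|I||I'|)^{-1/2}\,\mathbb 1_I*\mathbb 1_{I'}$ for integer intervals $I,I'$. Suppose $\varphi$ is supported in $[0,l)$ with $l\le8L$. We claim that
$$Q(\varphi)\lesssim\lambda\Gamma\sqrt l+\Gamma^2.\tag{10}$$

Put $n=2l$ and cut $\mathbb Z$ into blocks $[bl,(b+1)l)$. Let $E$ be a direct sum of copies of $\mathbb C^{M_t}$, one for each block that meets $\mathcal C$. Fold $h$ into a filter $H:\mathbb Z_n\to E$ by placing $h_k$ at $k\bmod n$, in the summand of its block. This preserves norms and maps atoms to atoms. Let $z_H^\circ(t)=\sum_\sigma H_\sigma^Tg^\circ_{t+\sigma}$, where $g^\circ$ is standard Gaussian white noise on $\mathbb Z_n$ with values in $E$.

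For $0\le t<l$, block $b$ uses only samples in $[bl,(b+2)l)$. These intervals are complete residue systems modulo $n$, and they are disjoint for blocks of equal parity. Hence, for the filters supported on blocks of one parity, $z_h$ and $z_H^\circ$ have the same joint law on $[0,l)$. Splitting $h$ and $h'$ by parity bounds $Q(\varphi)$ by four times its periodic analogue.

On $\mathbb Z_n$ we have $\varphi(t)=\sum_\omega\varphi_\omega e(\omega t/n)$ with $\sum_\omega|\varphi_\omega|\le1$, by the Cauchy–Schwarz inequality. A factor $e(\omega t/n)$ can be absorbed by modulating $g^\circ$ and the taps of $h$. This preserves both the law of $g^\circ$ and the class $\mathcal H$. Parseval's identity and the phase invariance of $\mathcal H$ now give
$$Q(\varphi)\le4\,\mathbb E\sup_{h,h'}\operatorname{Re}\sum_\omega\varepsilon_\omega Z_H(\omega)\overline{Z'_{H'}(\omega)}.$$
The signs may be inserted because the $\gamma'_\omega$ are independent and symmetric.

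In $E\oplus E$, put $H^\pm=(H\oplus\pm H')/2$. Then
$$\operatorname{Re}Z_H\overline{Z'_{H'}}=|Z_{H^+}|^2-|Z_{H^-}|^2.$$
The filters $H^\pm$ are admissible for two copies of the atoms, with $\mathcal N=\mathcal C\bmod n$ and $\kappa=\min(2K,m)$. Here $m\le16\min(L,N)$ and $\kappa\le2\kappa_0$. The function $x\log(eM/x)$ increases on $(0,M]$, so $A+B\lesssim\Gamma$. Lemma 4 proves (10).

*Step 3, the rectangular window.* Let $\chi_s(t)=\min(1,\max(0,t/s))$, so that $\mathbb 1_{[1,L]}=\chi_1-\chi_1(\cdot-L)$. Let $s_0$ and $s_1$ be the least powers of two that are at least $\Gamma^2$ and $L$, respectively. With $s$ running over powers of two,
$$\chi_1=(\chi_1-\chi_{s_0})+\sum_{s_0\le s<s_1}(\chi_s-\chi_{2s})+\chi_{s_1}.$$

Each $2(\chi_s-\chi_{2s})$ is a trapezoid with $|I|=|I'|=s$, that is, a tent of half-width $s$. The window $\chi_{s_1}-\chi_{s_1}(\cdot-L)$ is $\sqrt{L/s_1}$ times a trapezoid with $|I|=L$ and $|I'|=s_1$. By (10) and geometric summation, these terms contribute at most $C\lambda\Gamma\sqrt L$.

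Finally, $0\le\chi_1-\chi_{s_0}\le2\varphi_0$, where $\varphi_0$ is the tent of half-width $2s_0$ centered at zero. The Cauchy–Schwarz inequality, (9) and (10) give
$$Q(\chi_1-\chi_{s_0})\le2\,\mathbb E\sup_h\sum_t\varphi_0|z_h|^2\le4s_0+4Q(\varphi_0)\lesssim\lambda\Gamma^2\le\lambda\Gamma\sqrt L.\qquad\blacksquare$$

### C. The RIP of the Normalized $\Psi$

**Theorem 1.** Consider any arrays and parameter sets as in Section II. Let $\delta,\epsilon\in(0,1)$, and suppose that
$$L\ge C\delta^{-2}K\big[\Lambda\log^4(e/\delta)+\log(1/\epsilon)\big].\tag{11}$$

(a) With probability at least $1-\epsilon$, every configuration $S$ satisfies
$$\|\mathbf G_S-\bar{\mathbf G}_S\|\le\delta\,\|\bar{\mathbf G}_S\|.$$
In particular, $|\delta_K-\rho_K|\le\delta(1+\rho_K)$.

(b) Suppose that $\mathcal T\subset\mathbb Z$, and that (11) holds with $w^2$ replaced by $\min\{M_t,\log(e|\Theta|)\}$. Then, with probability at least $1-\epsilon$, every configuration satisfies
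$$(1-\delta)\bar{\mathbf G}_S\preceq\mathbf G_S\preceq(1+\delta)\bar{\mathbf G}_S,$$
however ill-conditioned $\bar{\mathbf G}_S$ may be.

*Proof:* Let $U$ be a set with $w(U)^2$ at most a constant times the width term used in $\Lambda$. We choose $U$ in Steps 3 and 4.

*Step 1, the size of $\Gamma$.* Put $D=C_1\delta^{-2}\log^2(e/\delta)$. We show that (11), with $C$ large in terms of $C_1$, gives $\Gamma^2\le L/D$. The first term of $\Gamma^2$ is clearly at most $L/(2D)$.

Let $x=L/\kappa_0$, $a=\log(e\kappa_0)$ and $b=\log(eN/\kappa_0)$. By (3), $a\le a\min(b,\log(ea))\le\Lambda$. Also
$$\log(ex)\le\log(ea)+\log(8D)+\frac{x}{8Da}.$$
Hence the second term of $\Gamma^2$, divided by $\kappa_0$, equals
$$(a+\log x)\min(b,\log(ex))\le\Lambda\log(8eD)+\frac x{8D}+\log^2(ex).$$
This is at most $x/(2D)$ once $x\ge C'\Lambda D\log^2(eD)$, which (11) ensures.

By Lemma 5, $Q(\mathbb 1_{[0,L)})\le c_0\delta L$. The constant $c_0$ can be made as small as we wish by increasing $C_1$.

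*Step 2, real delays.* A *beam* $\mathsf b$ is a list $(c_i,\tau_i,u_i)_{i\le K}$ with $c_i\in\mathbb C$, $\tau_i\in\mathcal T$ and $u_i\in U$. Write $\tau_i=k_i+\vartheta_i$ with $k_i\in\mathcal C$ and $|\vartheta_i|\le1/2$. Define
$$z_{\mathsf b}=\Big(\sum_ic_iu_i^Tg(t+\tau_i)\Big)_{0\le t<L},\qquad h^{(j)}=\sum_ic_i\vartheta_i^ju_i\mathbb 1_{\{k_i\}},$$
$$|\mathsf b|^2=\frac{\|c\|_1^2}{K}+\sum_{j\ge0}\|h^{(j)}\|_2^2.$$
If $|\mathsf b|\le1$, then every $h^{(j)}$ lies in $\mathcal H$. Taylor's formula gives
$$z_{\mathsf b}(t)=\sum_{j\ge0}\frac{\pi^j}{j!}\sum_k(h_k^{(j)})^Tg^{[j]}_{t+k},\qquad g_k^{[j]}=\pi^{-j}\frac{d^jg}{dt^j}(k).\tag{12}$$

The sequence $g^{[j]}$ arises from $(g_k)$ through a Fourier multiplier of modulus $|2\omega|^j\le1$. So adding a suitable independent centered Gaussian sequence turns it into white noise. By Jensen's inequality, replacing $g^{[j]}$ by white noise can only increase the mean of a convex function.

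Let $Y=\sup_{|\mathsf b|\le1}\big|\|z_{\mathsf b}\|^2-\mathbb E\|z_{\mathsf b}\|^2\big|$. Apply (9), expand both factors by (12), and make this replacement in each of the two independent arguments. We get
$$\mathbb EY\le2e^{2\pi}Q(\mathbb 1_{[0,L)})\le2e^{2\pi}c_0\delta L.$$

For $|\mathsf b|\le1$, (12) also shows that $\mathbb E\|z_{\mathsf b}\|^2\le e^{2\pi}L$. By Young's inequality, the map $(g_k)\mapsto z_{\mathsf b}$ has operator norm at most $e^\pi\sqrt K$. Thus
$$Y'=\sup_{|\mathsf b|\le1}\Big|\sqrt{L+\|z_{\mathsf b}\|^2}-\sqrt{L+\mathbb E\|z_{\mathsf b}\|^2}\Big|$$
is $e^\pi\sqrt K$-Lipschitz. It satisfies $Y'\le Y/(2\sqrt L)$ and $Y\le Y'(Y'+C\sqrt L)$.

Lemma 1(a) and (11) now give $Y\le\delta L/18$ with probability at least $1-\epsilon$. By homogeneity, on this event
$$L^{-1}\big|\|z_{\mathsf b}\|^2-\mathbb E\|z_{\mathsf b}\|^2\big|\le\frac{\delta}{18}|\mathsf b|^2\quad\text{for every beam.}\tag{13}$$

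*Step 3, part (a).* Take $U=\{u(\theta):\theta\in\Theta\}$. Fix $S$ and $\mathbf s$. For each receiver–pulse index $r$, let $\mathsf b_r$ have delays $\tau_i$, vectors $u(\theta_i)$ and coefficients
$$c_i=s_i\,[\mathbf v_r(\theta_i)\otimes\mathbf D(f_i)]_r/\sqrt{M_rP}.$$
Then $\mathbf s^H\mathbf G_S\mathbf s=L^{-1}\sum_r\|z_{\mathsf b_r}\|^2$.

For a cell $k$, form the matrix with columns $\mathbf a_i$, $k_i=k$. Let $\mu$ be the largest squared norm of these matrices. Then
$$\sum_r|\mathsf b_r|^2\le\|\mathbf s\|^2+\sum_{j\ge0}\sum_k\Big\|\sum_{i:k_i=k}s_i\vartheta_i^j\mathbf a_i\Big\|^2\le\Big(1+\frac{4\mu}3\Big)\|\mathbf s\|^2.$$

To bound $\mu$, insert in (2) a unit vector that is supported on one cell and attains $\mu$. For $|\omega|\le1/(2\pi)$ we have $|e(\omega\vartheta_i)-1|\le1/2$, so the integrand is at least $\mu/4$. Hence $\mu\le4\pi\|\bar{\mathbf G}_S\|$.

Since $\|\bar{\mathbf G}_S\|\ge1$, it follows that $\sum_r|\mathsf b_r|^2\le18\|\bar{\mathbf G}_S\|\|\mathbf s\|^2$. Summing (13) over $r$ proves (a).

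*Step 4, part (b).* Let $U$ consist of the vectors $v/\sqrt k$, where $1\le k\le K$ and $v$ is a unit vector in the span of $k$ transmit steering vectors. Clearly $w(U)^2\le M_t$. The projection $\Pi$ onto such a span satisfies $\mathbb Ee^{\|\Pi g_0\|^2/2}\le2^k$. For finite $\Theta$, this gives
$$\Pr\Big(\sup_{u\in U}|u^Tg_0|^2>t\Big)\le\sum_{k\ge1}\big(2|\Theta|e^{-t/2}\big)^k,$$
so $w(U)^2\lesssim\log(e|\Theta|)$.

The delays are integers, so the signal at index $r$ in Step 3 is determined by $h=h^{(0)}$. If $n_k$ targets lie in cell $k$, then $h_k$ is in the span of $n_k$ steering vectors. Write each nonzero $h_k$ as $n_k$ equal terms, with coefficient $\|h_k\|/\sqrt{n_k}$ and vector $h_k/(\|h_k\|\sqrt{n_k})\in U$.

The resulting beam has $\|c\|_1\le\sqrt K\|h\|_2$, and hence $|\mathsf b_r|^2\le2\|h\|_2^2$. The sum of $\|h\|_2^2$ over $r$ is $\mathbf s^H\bar{\mathbf G}_S\mathbf s$. Summing (13) proves (b). $\blacksquare$

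*Remark 1:* In the setting of [1], the two coherence conditions in (1) and Geršgorin's theorem give $\rho_K\le\delta/\sqrt2$. Theorem 1 with $\delta/6$ then gives $\delta_K\le\delta$. So the coherence conditions are replaced by the weaker requirement that $\rho_K$ be small. That requirement cannot be removed, since $\mathbb E\delta_K\ge\rho_K$ for every $L$ by Jensen's inequality.

We do not claim that the dependence of (11) on $\delta$ is optimal. If $\delta$ is so small that $\log^4(e/\delta)$ is comparable to $K$, the first condition in (1) can ask for fewer samples.

The next result shows that all three terms of $\Lambda$ are needed.

**Theorem 2.** Let $\{0,\dots,N-1\}\subset\mathcal T\subset[0,N-1]$ and $K\le N$. The arrays, $P$, $\Theta$ and $\mathcal D$ are arbitrary. Suppose that, with probability at least $1/2$, either $\delta_K\le1$, or $\|\mathbf G_S-\bar{\mathbf G}_S\|\le\|\bar{\mathbf G}_S\|$ for all $S$. Then
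$$L\ge cK\Lambda.$$

*Proof:* Put $\xi_s^\theta=u(\theta)^Tg_s$ and
$$R=\sup_{\theta,x}\Big(\sum_{t=0}^{L-1}\Big|\sum_{\tau=0}^{N-1}x_\tau\xi^\theta_{t+\tau}\Big|^2\Big)^{1/2},$$
where $x$ ranges over $K$-sparse unit vectors. Configurations with integer delays and a common angle and Doppler frequency have $\bar{\mathbf G}_S=\mathbf I$. The hypothesis therefore gives $\Pr(R\le\sqrt{2L})\ge1/2$. The mean of a Gaussian seminorm is at most a constant times its median [15], so $\mathbb ER\lesssim\sqrt L$.

We use the following fact. Among $m$ independent $\mathcal{CN}(0,1)$ variables, the $d$ largest moduli have expected sum at least $cd\sqrt{\log(em/d)}$. This follows by taking maxima in $d$ groups of size $\lfloor m/d\rfloor$. Keeping only $t=0$ in $R$ then gives
$$L\gtrsim K\log(eN/K)\ge K.\tag{14}$$

Let $m=\lceil L/2\rceil$, $n=\min(N,m)$, $k=\min(K,n)$ and $d_0=1+\lfloor\log_4(n/k)\rfloor$. Then $k\gtrsim K$ by (14), and $d_0\le\sqrt m$.

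Take $d\le d_0$ distinct frequencies $\omega_1,\dots,\omega_d\in\mathbb Z_m$. We use Dirichlet's pigeonhole argument. Classify $\tau\in[0,n)$ by the quadrants containing $e((\omega_i-\omega_1)\tau/m)$, $2\le i\le d$. Some class has at least $k$ elements. Put $x_\tau=k^{-1/2}e(-\omega_1\tau/m)$ on $k$ of them, and $x_\tau=0$ elsewhere. Then $c_i=\sum_\tau x_\tau e(\omega_i\tau/m)$ satisfies $|c_i|\ge\sqrt{k/2}$ for every $i$.

For unimodular $\sigma_i$, the vector
$$y_t=(2md)^{-1/2}\sum_i\sigma_ie(-\omega_it/m),\qquad0\le t<L,$$
has norm at most one, because $L\le2m$. Thus $R\ge\operatorname{Re}\sum_{t,\tau}y_tx_\tau\xi^\theta_{t+\tau}$.

Let $I=[L-m,L)$. For $s\in I$ and $0\le\tau<n$ we have $0\le s-\tau<L$. So the part of this sum that involves $(g_s)_{s\in I}$ is
$$(2d)^{-1/2}\operatorname{Re}\sum_i\sigma_ic_i\hat\xi^\theta(\omega_i),\qquad\hat\xi^\theta(\omega)=m^{-1/2}\sum_{s\in I}\xi_s^\theta e(-\omega s/m).$$
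Average out the other $g_s$ by Jensen's inequality, and then optimize over the $\sigma_i$. This gives
$$\mathbb ER\ge\frac12\sqrt{\frac kd}\ \mathbb E\sup_{\theta,\ \omega_1,\dots,\omega_d}\ \sum_{i=1}^d|\hat\xi^\theta(\omega_i)|.$$

With $d=1$ and $\omega_1=0$, we obtain $L\gtrsim Kw^2$.

For fixed $\theta$, the $\hat\xi^\theta(\omega)$ are independent $\mathcal{CN}(0,1)$ variables. So $d=d_0$ gives
$$L\gtrsim kd_0\log(em/d_0)\gtrsim K\log(eK)\log(en/k).$$
In particular $m\gtrsim K\log(eK)$, and hence $n/k\ge\max(1,c\min\{N/K,\log(eK)\})$. Substituting this back,
$$L\gtrsim K\log(eK)\log\big(e\min\{N/K,\log(eK)\}\big).$$
Adding the bound $L\gtrsim Kw^2$ and (14) proves the theorem. $\blacksquare$

*Remark 2:* Fix $\delta$ and $\epsilon\le1/2$, and suppose $\rho_K\le\delta/2$. Under the assumptions of Theorem 2 on $\mathcal T$ and $K$, the least $L$ for which $\Pr(\delta_K\le\delta)\ge1-\epsilon$ is of order $K\Lambda$. The implied constants are the same for all arrays. For $K>N$ we have only the upper bound.

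### D. About $w$ and $\rho_K$

Suppose the transmit antennas lie in a disc of radius $R_t$. Then
$$w^2\lesssim\min\{M_t,\ \log(e|\Theta|),\ \log(e+R_t/\lambda_c)\}.$$
The first two bounds are elementary. For the third, move the origin to the center of the disc. This changes $u(\theta)$ only by a phase and makes it $2\pi R_t/\lambda_c$-Lipschitz, so Dudley's entropy bound [15] applies. Thus refining the angular grid cannot increase $L$ beyond the level set by the transmit aperture.

Conversely, suppose $\Theta$ contains $n$ angles whose vectors $u(\theta)$ have pairwise correlations at most $1/2$ in modulus. Then Sudakov's inequality [15] gives $w^2\gtrsim\log(en)$.

For integer delays, $\bar{\mathbf G}_S$ is block diagonal over the range cells. Each block is a principal submatrix of a Kronecker product of an angle Gram matrix and a Doppler Gram matrix, each of size at most $K$. Let $\rho_K^\Theta$ and $\rho_K^{\mathcal D}$ be the restricted isometry constants of the normalized virtual-array and Doppler steering vectors. Then
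$$\max(\rho_K^\Theta,\rho_K^{\mathcal D})\le\rho_K\le(1+\rho_K^\Theta)(1+\rho_K^{\mathcal D})-1.\tag{15}$$

For real delays, (2) shows that $\bar{\mathbf G}_S$ is the entrywise product of the delay Gram matrix and a correlation matrix. If the delays in $S$ are at least $r$ apart, the inequality of Montgomery and Vaughan [19] places the spectrum of the delay Gram matrix in $[1-1/r,1+1/r]$. By the Schur product theorem, the same holds for $\bar{\mathbf G}_S$. Theorem 1(a) then gives
$$\|\mathbf G_S-\mathbf I\|\le1/r+\delta(1+1/r)$$
simultaneously for all such off-grid configurations, whatever the array.

## IV. AN EXAMPLE

Take a half-wavelength transmit ULA and a receive ULA with spacing $M_t\lambda_c/2$. Use the delays $0,\dots,N-1$. Let the points $\frac12\sin\theta$ be separated by $10.5/(M_tM_r)$ modulo one. Let the points $fT_{PRI}$ be separated by $10.5/P$ modulo one, with some pair at exactly that distance. We ask for $\delta_K\le1/3$.

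For that Doppler pair the correlation is $1/(P\sin(10.5\pi/P))\ge1/(10.5\pi)$. Hence (1) can hold only for $K\le7$, however large $L$ is.

On the other hand, the periodic form of the Montgomery–Vaughan inequality [19] gives $\rho_K^\Theta,\rho_K^{\mathcal D}\le1/10.5$. By (15), $\rho_K\le1/5$ for every $K$. Also $w^2\lesssim\log(eM_t)$. Theorem 1 with $\delta=1/9$ shows that $\delta_K\le1/3$ with probability at least $1-\epsilon$, for any $K$, as soon as
$$L\ge CK\big[\log(eM_tN/\epsilon)+\log(eK)\log\log(e^2K)\big].$$
This bound does not depend on $M_r$ or $P$.

## V. CONCLUSIONS

For collocated MIMO radars with Gaussian waveforms and slowly moving targets, the RIP splits into a deterministic condition on the mean Gram matrix and a condition on the number of samples per pulse. At fixed accuracy and confidence, order $K\Lambda$ samples suffice for every array, on or off the grid. This order is necessary when the delays cover $N\ge K$ consecutive sampling instants. We have not determined the optimal dependence on the accuracy, or the exact order for $K>N$.
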